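# Feature Assertions without Homogeneity: The Complexity of $\mathcal{ALC}$ with Convex Polygons and Planar RCC8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt, De Bortoli and Koopmann proved that consistency of $\mathcal{ALC}(\mathfrak D)$ ontologies is ExpTime-complete for every $\omega$-admissible concrete domain $\mathfrak D$ whose constraint satisfaction problem (CSP) is in ExpTime. They extended this to feature assertions $f(a,c)$ when $\mathfrak D$ is homogeneous. We show that homogeneity cannot be dropped. Rational convex polygons under inclusion form an $\omega$-admissible domain whose CSP is in P, and in PSpace with constants, yet eight fixed feature assertions make consistency $\Sigma^1_1$-complete. We then study RCC8 over the regular closed subsets of the plane, which is not homogeneous either. With rational polygons as constants, written in binary, consistency is ExpTime-complete. Allowing one more constant, a fixed pattern of stripes, makes it 2ExpTime-complete.

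**Keywords:** Description Logics, Concrete Domains, Feature Assertions, Spatial Reasoning, Complexity

## 1. Introduction

Geographic applications combine general knowledge with the actual shapes of particular objects. Description Logics with *concrete domains* [3] can express both. The inclusion $\mathsf{Parcel}\sqsubseteq\forall\,\mathsf{hasBuilding}\;\mathsf{area},\mathsf{area}.\mathsf{NTPP}$ says that buildings lie in the interior of their parcels. The *feature assertion* $\mathsf{area}(\mathsf{lot17},c)$ says that a certain parcel occupies the polygon $c$.

Lutz and Miličić [14] obtained decidability with general TBoxes for *$\omega$-admissible* domains, one of which is RCC8 over the plane. Baader and Rydval [5] found many more among homogeneous structures. Borgwardt, De Bortoli and Koopmann [7] proved ExpTime-completeness whenever the CSP of the domain is in ExpTime. They also allowed feature assertions, provided that the domain is *homogeneous* [7, Theorem 11]. Their proof forgets the constants and keeps only the relations between them. The ExpTime bound has since been extended to nominals and cardinality constraints [2] and, by Demri and Gu [11], to inverse roles and to domains with the completion property, such as the rationals with constants.

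These results leave open whether feature assertions need the extra hypothesis. They also do not cover the example above. RCC8 has a homogeneous representation [6], but its elements are abstract, and the regions of the plane are not homogeneous (Section 4). For polygon constants, the closest result we know is that of Li, Liu and Wang [13]: satisfiability of *finite* RCC8 networks with polygonal landmarks is NP-complete. A TBox can generate infinite networks, even inside a bounded landmark.

We first show that constants can cause a high degree of undecidability. Rational convex polygons under inclusion satisfy every hypothesis of [7, Theorem 11] except homogeneity, and their CSP stays in PSpace when constants are allowed. Nevertheless, eight fixed feature assertions make consistency $\Sigma^1_1$-complete. It is known that convexity together with topological relations can encode algebraic constraints [10]. Here the only relation is inclusion, and without constants an ontology sees nothing but a partial order.

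We then determine the complexity for planar RCC8. With rational polygons as constants, consistency is ExpTime-complete, so homogeneity is not a necessary condition. The proof adapts the type elimination of [7], replacing constraint systems by descriptions that record where on the map regions meet. If one fixed periodic region is also allowed, consistency becomes 2ExpTime-complete, although the CSP with these constants remains in ExpTime. Coordinates are written in binary throughout.

Two auxiliary proofs are deferred to the appendix.

## 2. Preliminaries

**Concrete Domains.** Each concrete domain $\mathfrak D$ in this paper consists of a set $D$ and finitely many binary predicates that partition $D^2$, one of which is equality. Thus the conditions JEPD and JD of [7] hold. A *constraint system* is a set of atoms $P(v,v')$ over variables. It is *complete* if it has exactly one atom for each pair of its variables. The *CSP* of $\mathfrak D$ asks whether a finite system has a solution in $D$. In the *CSP with constants*, elements of $D$ may occur in place of variables.

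**Definition 1** ([7, 14]). Such a domain is *ExpTime-$\omega$-admissible* if

- the union of two finite, complete, satisfiable systems that agree on their shared variables is satisfiable (*amalgamation*);
- a countable system is satisfiable whenever its finite subsystems are (*compactness*); and
- its CSP is in ExpTime.

A domain is *homogeneous* if each isomorphism between finite substructures extends to an automorphism.

**Ontologies with Feature Assertions.** We use the standard logic $\mathcal{ALC}$ [4], extended as in [7]. A *feature* $f$ denotes a partial function from the interpretation domain to $D$. A *feature path* has the form $f$ or $rf$, and yields the $f$-value of an element or the $f$-values of its $r$-successors, respectively. The concepts $\exists\pi_1,\pi_2.P$ and $\forall\pi_1,\pi_2.P$ say that some, respectively all, pairs of values yielded by the paths $\pi_1,\pi_2$ are in $P$. An ontology consists of concept inclusions, concept and role assertions, and feature assertions $f(a,c)$ with $c\in D$, which require $f^{\mathcal I}(a^{\mathcal I})=c$.

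Our reductions use the following conventions. All features are made total by $\top\sqsubseteq\exists f,f.{=}$. A Boolean combination of atoms $P(f,g)$ is read as a concept, with $\exists f,g.P$ for each atom. A role $r$ *passes $f$ to $g$* if the TBox contains $\top\sqsubseteq\forall f,rg.{=}$, and $f$ is *rigid along $r$* if $r$ passes $f$ to $f$. To use a constant $c$, we assert $f_c(a,c)$ and make $f_c$ rigid along all roles. Then $f_c$ has the value $c$ at every element reachable from $a$.

## 3. Undecidability over Convex Polygons

Let $\mathfrak P$ consist of the convex hulls in $\mathbb R^2$ of finite subsets of $\mathbb Q^2$ that have non-empty interior. Its predicates are $\subsetneq$, $=$, $\supsetneq$ and incomparability.

**Lemma 2.** *The domain $\mathfrak P$ is ExpTime-$\omega$-admissible. Its CSP is in P, and its CSP with constants is in PSpace.*

The proof is in the appendix. It rests on the fact that every countable partial order embeds into the convex polygons, an idea we take from Hubička and Nešetřil [12]. By [7], consistency in $\mathcal{ALC}(\mathfrak P)$ without feature assertions is therefore ExpTime-complete.

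Let $k_0=(0,0)$ and $k_1=(3,0)$. Our eight constants are
$$L=[-3,-1]\times[-1,0],\qquad R=[4,6]\times[0,1],$$
$$B^+=[0,3]\times[4,5],\qquad B^-=[0,3]\times[-5,-4],$$
and $K_i^\pm=\operatorname{conv}(B^\pm\cup\{k_i\})$ for $i=0,1$.

For $p=(x,y)\in L\cup R$, let $s_i(p)=y/(x-3i)\in[0,1]$ be the slope of the line through $k_i$ and $p$. Since $s_1(p)=s_0(p)\cdot x/(x-3)$, we have
$$2s_0\le s_1\le 4s_0\ \text{ on }R,\qquad 2s_1\le s_0\le 4s_1\ \text{ on }L.\tag{1}$$
Each of these four inequalities is an equality on one vertical side of its rectangle. Write $X<_iY$ if $s_i(p)<s_i(p')$ for all $p\in X$ and $p'\in Y$. The constants let us express this relation using inclusion.

**Lemma 3.** *Let $X\subseteq L$ and $Y\subseteq R$ be in $\mathfrak P$. Then $Y<_iX$ iff some $Z\in\mathfrak P$ contains $X$, $Y$ and $B^-$, but not $K_i^-$. Likewise, $X<_iY$ iff some $Z\in\mathfrak P$ contains $X$, $Y$ and $B^+$, but not $K_i^+$.*

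*Proof.* For $p\in X$ and $p'\in Y$, the segment $pp'$ crosses the vertical line through $k_i$ at a height with the same sign as $s_i(p')-s_i(p)$. If $Y<_iX$ fails, some such height is non-negative. Then $k_i$ lies between the crossing point and $(3i,-4)\in B^-$. Hence every convex set containing $X$, $Y$ and $B^-$ contains $K_i^-$.

If $Y<_iX$, choose $\lambda$ with $\max s_i(Y)<\lambda<\min s_i(X)$. As $0<\lambda<1$, the sets $X$, $Y$ and $B^-$ lie strictly below the line of slope $\lambda$ through $k_i$. So their convex hull omits $k_i$ and can serve as $Z$. The second statement is symmetric. ∎

By switching between $k_0$ and $k_1$, we can now multiply slopes.

**Lemma 4.** *For each $d\in\{-1,0,1\}$ there is an existentially quantified conjunction $G_d(X,Y)$ of inclusions and non-inclusions, using only the eight constants, with the following properties.*

*(a) If $G_d(X,Y)$ holds, then $X,Y\subseteq R$ and $4^d\max s_0(X)<\min s_0(Y)$.*

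*(b) The converse holds whenever $\max s_0(X)\le 1/30$.*

*Proof.* Take the word $i_1\dots i_\ell$ from the table below. The formula $G_d(X,Y)$ says that there are $Z_0=X,Z_1,\dots,Z_\ell=Y$ such that $Z_j\subseteq R$ for even $j$, $Z_j\subseteq L$ for odd $j$, and $Z_{j-1}<_{i_j}Z_j$ for $1\le j\le\ell$. It has the required form by Lemma 3. For $0<j<\ell$, (1) gives $s_{i_{j+1}}\ge\mu_js_{i_j}$ on the rectangle containing $Z_j$, with the following factors.

| $d$ | $i_1\dots i_\ell$ | $\mu_1,\dots,\mu_{\ell-1}$ |
|---|---|---|
| $0$ | $00$ | $1$ |
| $1$ | $0010$ | $1,2,2$ |
| $-1$ | $00100100$ | $1,2,2,1,\frac14,\frac14,1$ |

In each row the product of the factors is $4^d$. Choosing any point in each $Z_j$ and chaining the inequalities proves (a).

For (b), let $\xi=\max s_0(X)>0$ and let $\theta>1$ be close to $1$. For $0<j<\ell$, choose $z_j$ on a vertical side of the appropriate rectangle on which $s_{i_{j+1}}=\mu_js_{i_j}$, such that
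$$s_{i_j}(z_j)=\theta^j\mu_1\cdots\mu_{j-1}\,\xi .$$
These points exist: the prescribed slopes are at most $4\theta^7/30<1/6$, and the horizontal distances to $k_0$ and $k_1$ are at most $6$. For $\theta$ close enough to $1$, the sets $X,\{z_1\},\dots,\{z_{\ell-1}\},Y$ satisfy all required comparisons. The comparisons are strict, so each $z_j$ can be replaced by a small nearby rational triangle inside its rectangle. ∎

The formulas $G_d$ express only strict inequalities. We therefore represent a counter by an upper and a lower estimate, whose errors grow at every step but stay bounded.

**Theorem 5.** *Consistency of $\mathcal{ALC}(\mathfrak P)$ ontologies with feature assertions is $\Sigma^1_1$-complete. This holds already with one individual name, one role name and eight fixed feature assertions.*

*Proof.* A consistent ontology has a countable model, and being a model is an arithmetical property of its encoding. This gives membership in $\Sigma^1_1$.

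For hardness, we use nondeterministic two-counter machines. A transition leads from a state $q$ to a state $q'$. It requires each counter $j\in\{1,2\}$ either to be zero or to be positive, and adds $d_j\in\{-1,0,1\}$ to it, where $d_j=-1$ only in the positive case. It is $\Sigma^1_1$-hard to decide whether some run from $(q_0,0,0)$ visits $q_0$ infinitely often [1].

The ontology uses the eight constants, a role $r$, and a feature $e$ that is rigid along $r$. For each $x\in\{l_1,u_1,l_2,u_2,w\}$ it has features $x$ and $x'$, and $r$ passes $x'$ to $x$. Every occurrence of a formula $G_d$ gets fresh features for its quantified variables. With a concept name $Q_q$ for each state $q$, we assert that $a$ satisfies
$$Q_{q_0}\sqcap G_0(l_1,e)\sqcap G_0(e,u_1)\sqcap G_0(l_2,e)\sqcap G_0(e,u_2).$$
For each $q$ we add $Q_q\sqsubseteq\bigsqcup_\delta C_\delta$, where $\delta$ ranges over the transitions leaving $q$. The concept $C_\delta$ is the conjunction of

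- $\exists r.Q_{q'}$, where $q'$ is the target of $\delta$;
- $G_{-d_j}(u_j,u_j')$ and $G_{d_j}(l_j',l_j)$ for $j=1,2$;
- $G_{-1}(e,l_j)$ if counter $j$ must be zero, and $G_0(u_j,e)$ if it must be positive;
- $G_1(w,w')$ if $q\ne q_0$.

Suppose that the ontology has a model. Following the satisfied disjuncts from $a$ gives an infinite $r$-path and a sequence of transitions. For $X\subseteq R$ write $|X|=\max s_0(X)$, and let $n_j$ be the sum of the updates to counter $j$ so far. Lemma 4(a) yields $|e|>0$ and, by induction along the path,
$$|l_j|<4^{-n_j}|e|<|u_j|.$$
A zero test gives $|e|/4<|l_j|$, so $n_j\le0$. A positivity test gives $|u_j|<|e|$, so $n_j>0$. Thus $n_j$ never becomes negative, all tests are correct, and the transitions form a run. If $q_0$ occurred only finitely often, then from some point on $|w|$ would be positive and would more than quadruple at each step. This contradicts $|w|\le1$.

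Conversely, take a run that visits $q_0$ infinitely often. We define a model on $\mathbb N$ in which $r$ is the successor relation and $Q_q$ holds at the times when the state is $q$. Let $\varepsilon=1/60$ and $\theta_t=2-1/(t+2)$. At time $t$, let $n_j$ be the value of counter $j$, and let $k\ge0$ be the number of steps until the state is $q_0$. Choose polygons in $R$ whose $s_0$-values lie in these open intervals:

| feature | interval |
|---|---|
| $e$ (the same polygon for all $t$) | $\varepsilon\cdot(1/\theta_0,\ \theta_0)$ |
| $u_j$ | $4^{-n_j}\varepsilon\cdot(\theta_t,\ \theta_{t+1})$ |
| $l_j$ | $4^{-n_j}\varepsilon\cdot(1/\theta_{t+1},\ 1/\theta_t)$ |
| $w$ | $8^{-k}\varepsilon\cdot(1,\ 2)$ |

Primed features take the values for time $t+1$. All slopes are below $1/30$, so Lemma 4(b) applies. The inequalities for the initial assertion, the updates and $w$ follow directly from the endpoints. Those for the tests follow from $\theta_0\theta_{t+1}<4$. The fresh features take witnessing values where needed and arbitrary values elsewhere. ∎

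In particular, neither the consistent nor the inconsistent ontologies are recursively enumerable.

## 4. Planar RCC8 with Polygon Constants

A set $X\subseteq\mathbb R^2$ is *regular closed* if it is the closure of its interior $X^\circ$. In that case, so is $-X:=\mathbb R^2\setminus X^\circ$. Two such sets *overlap* if their interiors meet, and *touch* if they meet. Thus $X\subseteq Y$ iff $X$ does not overlap $-Y$, and $X\subseteq Y^\circ$ iff $X$ does not touch $-Y$.

The domain $\mathfrak R$ consists of the non-empty regular closed sets, called *regions*. The predicate that holds between $X$ and $Y$ is

- $\mathsf{EQ}$ if each contains the other;
- $\mathsf{TPP}$ or $\mathsf{NTPP}$ if only $X\subseteq Y$ holds, according to whether $X$ touches $-Y$ or not, and symmetrically for their converses;
- otherwise $\mathsf{PO}$ if they overlap, $\mathsf{EC}$ if they only touch, and $\mathsf{DC}$ if they do not touch.

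This domain is ExpTime-$\omega$-admissible [14, 16], but it is not homogeneous. For disjoint closed squares $A,B,C$, the triples $(A,B,A\cup B)$ and $(A,B,A\cup B\cup C)$ satisfy the same predicates. However, only $A\cup B\cup C$ has a part that is disjoint from $A$ and $B$. So the reduction of [7] is unsound over $\mathfrak R$. The example also shows that $\mathfrak R$ lacks the completion property, which [11] attributes to planar RCC8.

From now on, a *polygon* is a non-empty finite union of non-degenerate rational triangles, given as a list. We also consider the *stripes*
$$S=\bigcup_{i\in\mathbb Z}[2i,2i+1]\times\mathbb R .$$
Let $\mathcal C$ be a finite set of constants, each of which is a polygon or $S$.

### 4.1. Sketches

Let $h$ assign regions to a finite set $V$ of variables, and put $h(c)=c$ for $c\in\mathcal C$. A *literal* is $x$ or $-x$ with $x\in\mathcal C\cup V$, and $h(-x):=-h(x)$. A set $W\subseteq\mathcal C\cup V$ *satisfies* $x$ if $x\in W$, and $-x$ otherwise. The *cell* of $W$ is the intersection of the sets $h(b)^\circ$ over all literals $b$ that $W$ satisfies. The *germ* $g_h(p)$ of a point $p$ is the set of all $W$ whose cell has $p$ in its closure.

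The finitely many cells are open and disjoint, and their union is dense. This gives:

- **(G1)** Germs are non-empty. Restricting $h$ to $V'\subseteq V$ turns $g_h(p)$ into $\{W\cap(\mathcal C\cup V')\mid W\in g_h(p)\}$.
- **(G2)** We have $p\in h(b)$ iff some $W\in g_h(p)$ satisfies $b$. The sets $h(b)$ and $h(b')$ overlap iff some $W$ with a non-empty cell satisfies both literals.

For $V=\emptyset$ we write $g(p)$ and call its members *colours*.

The *borders* are the sides of the given triangles and, if $S\in\mathcal C$, the vertical lines with integer abscissa. A *corner* is a point at which two non-parallel borders meet. Let $N$ be the finite set of corners, and let
$$E=\{(\alpha,\beta)\mid \alpha,\beta\in g(p)\text{ for some }p\notin N\}.$$
The borders cut a small disc around any point $p$ into open sectors, whose colours form $g(p)$. If $p\notin N$, they meet the disc in at most a diameter.

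A *slot* is a member of $E$ or a pair $(p,\alpha)$ with $p\in N$ and $\alpha\in g(p)$. Let $m$ be the number of slots. The slots can be read off the planar arrangement of the borders. It suffices to construct it in a square that contains all triangles with a margin of $3$, since no new germs occur outside. Hence $m$ and the time to compute the slots are polynomial if $S\notin\mathcal C$, and at most exponential otherwise.

As in the finite case [13], corners must be treated individually. A border has room for any number of separate contacts, whereas all regions containing a given corner touch each other. We record this using forks in the style of Renz [15].

**Definition 6.** A *sketch* $\sigma$ over a countable set $V$ of variables assigns a non-empty set $\sigma_{\alpha,\beta}\subseteq2^V\times2^V$ to each $(\alpha,\beta)\in E$, and a non-empty set $\sigma_{p,\alpha}\subseteq2^V$ to each slot $(p,\alpha)$. It determines disjoint *forks*, each consisting of labelled *prongs*:

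- for each $(W,W')\in\sigma_{\alpha,\beta}$, a fork with two prongs, labelled $\alpha\cup W$ and $\beta\cup W'$;
- for each $p\in N$, a single fork, with a prong labelled $\alpha\cup W$ for each $\alpha\in g(p)$ and $W\in\sigma_{p,\alpha}$.

A literal $b$ denotes the set $[b]$ of prongs whose labels satisfy it. Two sets of prongs *overlap* if they intersect, and *touch* if some fork has a prong in each. The sketch is *proper* if, for every $x\in V$, the set $[x]$ is non-empty and either touches $[-x]$ or contains all prongs.

Through overlap and touching of literals, a proper sketch assigns an RCC8 predicate to each pair from $\mathcal C\cup V$. Its *restriction* to $V'\subseteq V$ is obtained by intersecting all sets $W$ with $V'$. Restriction does not change which of the remaining literals overlap or touch.

The next lemma takes the place of compactness.

**Lemma 7 (Realization).** *For every proper sketch $\sigma$ over a countable set $V$, there is an assignment $h$ of regions to $V$ such that two literals overlap (touch) in $\sigma$ iff their images under $h$ do.*

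*Proof.* Let $V=\{x_1,x_2,\dots\}$ and $V_n=\{x_1,\dots,x_n\}$, and let $\sigma_n$ be the restriction of $\sigma$ to $V_n$. It has finitely many prongs. For a prong $T$ of $\sigma_n$, let $[T]$ be the set of prongs of $\sigma$ that restrict to $T$.

*Reserving space.* We first assign a rectangle or triangle $h(T)$ to each prong of each $\sigma_n$. The sketch $\sigma_0$ has one fork for each member of $E\cup N$.

- For $(\alpha,\beta)\in E$, take a small rectangle cut into two halves whose interiors lie in the cells of $\alpha$ and $\beta$. If $\alpha\neq\beta$, its middle line lies on a border.
- For $p\in N$ and each $\alpha\in g(p)$, take a small triangle with apex $p$ whose interior lies in the cell of $\alpha$.

Choose these sets so that those of different forks are disjoint, and so that the germs of their points contain only colours of their own fork.

In passing from $\sigma_{n-1}$ to $\sigma_n$, a fork of the first kind splits into at most four forks. Give them disjoint slices of its rectangle, cut across the middle line. A prong at a corner splits into at most two prongs. If it splits, cut its triangle through the apex.

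Thus the sets of distinct prongs of $\sigma_n$ do not overlap, and they touch iff the prongs belong to the same fork. Moreover, $h(T)\subseteq h(T')$ if $T$ restricts to $T'$.

*Choosing the regions.* The *objects of stage $n$* are the literals over $\mathcal C\cup V_n$ and the prongs of $\sigma_n$. A pair of objects $A,B$, possibly equal, is *respected* if $h(A),h(B)$ overlap only if $[A],[B]$ do, and touch only if $[A],[B]$ do. We choose $h(x_n)$ inductively so that all pairs of stage $n$ are respected. For pairs of prongs, this already holds.

Consider stage $0$. If two literals overlap in the plane, then by (G2) some colour $\alpha$ satisfies both, and $(\alpha,\alpha)\in E$. If they meet at $p$, they are satisfied by colours $\alpha,\beta\in g(p)$, and $p\in N$ or $(\alpha,\beta)\in E$. In both cases $\sigma$ has the required fork. If $h(T)$ overlaps $h(b)$, then the colour of $T$ satisfies $b$. If $h(T)$ touches $h(b)$, then some colour of the fork of $T$ satisfies $b$. So all pairs are respected.

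Now let $n\ge1$ and $x=x_n$. Call the objects of stage $n$ other than $x$ and $-x$ *old*. If a prong $T$ of $\sigma_n$ restricts to the prong $T'$ of $\sigma_{n-1}$, then $[T]$ and $[T']$ overlap and touch the same old literals. Hence all pairs of old objects are respected.

For $b\in\{x,-x\}$, define the following unions over old objects $A$:
$$U_b=\bigcup\{h(A)\mid [A]\subseteq[b]\},\qquad U'_b=\bigcup\{h(A)\mid [A]\text{ does not touch }[-b]\}.$$
The unions are finite, so these sets are regular closed, and $U'_b\subseteq U_b$. As old pairs are respected, $U_x$ does not overlap $U_{-x}$, and
$$U'_x\cap U_{-x}=U_x\cap U'_{-x}=\emptyset.$$
By normality of the plane, there is an open set $O\supseteq U'_x$ whose closure $\overline O$ misses $U_{-x}$. If $[-x]=\emptyset$, then $U_{-x}=\emptyset$ because the pairs $A,A$ are respected, and we take $O=\mathbb R^2$. Put
$$h(x)=U_x\cup\overline O .$$
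This regular closed set contains $U_x$, has $U'_x$ in its interior, does not overlap $U_{-x}$, and misses $U'_{-x}$. These four facts say that every pair of an old object with $x$ or $-x$ is respected.

It remains to check pairs among $x$ and $-x$. The sets $h(x)$ and $h(-x)$ do not overlap, and $[x]\ne\emptyset$. If $[-x]$ is empty, so is $h(-x)$. Otherwise $[x]$ touches $[-x]$ by properness. This completes the induction.

*The converse.* Let $b,b'$ be literals of stage $n$, and let $\tau\in[b]$ and $\tau'\in[b']$ be prongs of one fork of $\sigma$. Their restrictions $T,T'$ in $\sigma_n$ satisfy $[T]\subseteq[b]$ and $[T']\subseteq[b']$. Since the pairs $T,-b$ and $T',-b'$ are respected, $h(T)\subseteq h(b)$ and $h(T')\subseteq h(b')$. Hence $h(b)$ and $h(b')$ touch, and they overlap if $\tau=\tau'$. In particular, every $h(x)$ is non-empty. ∎

There are doubly exponentially many sketches over a finite set $V$, but we need only a few of them. View subsets of $V$, and pairs of them, as bit vectors. Call a sketch *closed* if the set in each slot is closed under the coordinatewise majority of three vectors. Such sets are definable in 2-CNF [17], so there are only $2^{O(|V|^2m)}$ closed sketches.

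Given an assignment $h$ of regions to a finite set $V$, let $\sigma^h_{\alpha,\beta}$ and $\sigma^h_{p,\alpha}$ be the majority closures of
$$\{(W,W')\mid \alpha\cup W,\ \beta\cup W'\in g_h(p)\text{ for some }p\notin N\}\quad\text{and}\quad\{W\mid\alpha\cup W\in g_h(p)\},$$
respectively, where $W,W'\subseteq V$.

**Lemma 8 (Abstraction).** *The family $\sigma^h$ is a proper closed sketch. Two literals overlap (touch) in $\sigma^h$ iff their images under $h$ do. For $V'\subseteq V$, the restriction of $\sigma^h$ to $V'$ is $\sigma^{h|V'}$.*

*Proof.* First consider the sets before taking closures. By (G1), they are non-empty and commute with restriction. The labels of prongs are exactly the sets with non-empty cells. Two labels occur in a common fork iff they occur in a common germ. So (G2) gives the statement about literals, and properness follows because the plane is connected.

Majority closure commutes with projections. It does not change projections to at most two coordinates, since every subset of $\{0,1\}^2$ is closed under majority. Whether two literals overlap or touch depends only on such projections. Hence all these properties survive the closure. ∎

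### 4.2. Type Elimination with Sketches

We now follow the scheme of [7]. Let $\mathcal O$ be an ontology of size $n$ with constants $\mathcal C$ and at least one individual name. We may assume that concepts are built from concept names using $\neg$, $\sqcap$ and the *restrictions* $\exists r.C$ and $\exists\pi_1,\pi_2.P$.

Let $\mathcal M$ contain the subconcepts of $\mathcal O$, the concept $\exists f,f.\mathsf{EQ}$ for each feature $f$ of $\mathcal O$, and their negations. A *type* is a subset of $\mathcal M$ that respects the Boolean connectives and the concept inclusions of $\mathcal O$. It *defines* $f$ if it contains $\exists f,f.\mathsf{EQ}$.

**Definition 9.** A *local structure* consists of

- finitely many *inner nodes*, and at most $2|\mathcal M|$ times as many *leaves*;
- a type $t_i$ for each node $i$;
- edges that start at inner nodes and are labelled with role names of $\mathcal O$;
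- a proper closed sketch over the variables $f^i$ such that $t_i$ defines $f$.

For each inner node $i$ and all restrictions in $\mathcal M$, we require:

1. $\exists r.C\in t_i$ iff $C\in t_j$ for some $r$-successor $j$ of $i$.
2. $\exists\pi_1,\pi_2.P\in t_i$ iff the sketch assigns $P$ to some pair of variables reached from $i$ by $\pi_1$ and $\pi_2$. Here $f$ reaches $f^i$, and $rf$ reaches $f^j$ for the $r$-successors $j$ of $i$.

An *augmented type* is a local structure with one inner node, its *root*. An *ABox type* is a local structure whose inner nodes are the individual names of $\mathcal O$ and that agrees with the assertions. This means that every role assertion is an edge, $C\in t_a$ for every $C(a)$, and for every $f(a,c)$ the variable $f^a$ exists and the sketch assigns $\mathsf{EQ}$ to $(f^a,c)$.

The *profile* of a node $i$ consists of $t_i$ and the restriction of the sketch to the variables $f^i$, with the index $i$ removed. A set $\mathbb T$ of augmented types *patches* a local structure if each of its leaves has the same profile as the root of some member of $\mathbb T$.

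> **Algorithm 1.**
> 1. Compute the slots, and let $\mathbb T$ be the set of all augmented types.
> 2. While some member of $\mathbb T$ is not patched by $\mathbb T$, remove it.
> 3. Accept iff $\mathbb T$ patches some ABox type.

**Lemma 10 (Soundness).** *If Algorithm 1 accepts, then $\mathcal O$ is consistent.*

*Proof.* Start with a patched ABox type. At each leaf, attach a fresh copy of a member of $\mathbb T$ whose root has the same profile, and identify that root with the leaf. Repeating this yields a countable tree of local structures. Adjacent structures share the variables of one node, and their sketches agree on them. Non-adjacent structures share no variables.

Define a sketch $\sigma$ over all variables as follows. In each slot, take all bit vectors whose restriction to every local structure belongs to that structure's set for the slot. Every local vector extends to such a vector. To see this, proceed outwards through the tree. At each step, the next structure shares only the variables of one node with those already treated, and equality of profiles provides a matching vector.

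Hence $\sigma$ restricts to each local sketch, and so it is proper. Let $h$ be given by Lemma 7. Define $\mathcal I$ on the set of nodes, reading concept names from the types and roles from the edges, and put $f^{\mathcal I}(i)=h(f^i)$ whenever $f^i$ exists.

Each node is inner in exactly one local structure, which contains all its successors. Conditions 1 and 2 therefore give, by induction on $C\in\mathcal M$, that $i\in C^{\mathcal I}$ iff $C\in t_i$. Finally, $h(f^a)=c$ for each assertion $f(a,c)$. Thus $\mathcal I$ is a model of $\mathcal O$. ∎

**Lemma 11 (Completeness).** *If $\mathcal O$ is consistent, then Algorithm 1 accepts.*

*Proof.* Let $\mathcal I$ be a model. For an element $d$, choose at most two witnessing successors for each restriction in $\mathcal M$ that $d$ satisfies. Take a root representing $d$ and leaves representing these successors. Copy the types, the edges from the root to the leaves, and the feature values $h$ from $\mathcal I$. By Lemma 8, adding $\sigma^h$ gives an augmented type.

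By the last part of that lemma, the profile of a node depends only on the element it represents. So these augmented types patch one another and are never removed. Apply the same construction to all individual names at once, also copying the edges between them. This gives an ABox type that they patch. ∎

**Theorem 12.** *Consistency of $\mathcal{ALC}(\mathfrak R)$ ontologies with feature assertions is ExpTime-complete if all constants are polygons. It is in 2ExpTime if $S$ is also allowed.*

*Proof.* Augmented types and ABox types have $O(n^2)$ nodes and $O(n^3)$ variables. Up to renaming of nodes, there are $2^{\mathrm{poly}(n)\cdot m}$ of them, and they can be enumerated by listing a 2-CNF formula for each slot. Each can be checked, and its profiles computed, by listing its bit vectors. So once the slots are known, Algorithm 1 takes time $2^{\mathrm{poly}(n)\cdot m}$. The bounds on the slots in Section 4.1 give both upper bounds. ExpTime-hardness is inherited from $\mathcal{ALC}$ [4]. ∎

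## 5. A Periodic Constant

The stripes and one long rectangle have exponentially many corners. We use these as the tape cells of a Turing machine.

**Theorem 13.** *Consistency of $\mathcal{ALC}(\mathfrak R)$ ontologies whose constants are polygons or $S$ is 2ExpTime-complete. Hardness needs only two feature assertions, one for $S$ and one for a rectangle with binary coordinates.*

*Proof.* Only hardness remains. By [9], there is an alternating Turing machine with a 2ExpTime-hard language that uses space $2^n$, where $n\geq 1$ is polynomial in the input length. We may assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$.

Configurations are words of length $2^n$ over a fixed alphabet $\Gamma$, in which one symbol carries the head and the state. Symbol $j$ of successor $i$ is $\delta_i(\gamma_{-1},\gamma_0,\gamma_1)$, where $\gamma_k$ is the current symbol at position $j+k$ modulo $2^n$ and $\delta_i\colon\Gamma^3\to\Gamma$ is fixed.

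*Probes.* Let $R_n=[\frac12,2^{n-1}+\frac12]\times[0,1]$. The boundaries of $S$ and $R_n$ meet in the set
$$\Omega=\{1,\dots,2^{n-1}\}\times\{0,1\}$$
of $2^n$ points. A *probe* is a region $X\subseteq S\cap R_n$ that touches some region $Y$ overlapping neither $S$ nor $R_n$. This is expressible with one additional feature for $Y$. Since $X\cap Y\subseteq\Omega$, every probe contains a point of $\Omega$.

A probe *reads* $1$ in a region $Z$ if it is contained in $Z$, and $0$ if it is disjoint from $Z$. It reads the symbol $\gamma$ in a tuple of regions indexed by $\Gamma$ if it reads $1$ in component $\gamma$ and $0$ in all others.

*The ontology.* We use roles $r_0,r_1,s$ and the constants $S$ and $R_n$. There are features $b_1,\dots,b_n$ that are rigid along all roles. There are also three $\Gamma$-indexed tuples $z,z^0,z^1$ of features that are rigid along $s$, and $r_i$ passes $z^i$ to $z$. The concept names $\mathsf{Init}$ and $Q_q$, one for each state $q$, are propagated along $s$, as are their negations. We assert $(\mathsf{Conf}\sqcap\mathsf{Init})(a)$.

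By the usual $\mathcal{ALC}$ axioms, every instance of $\mathsf{Conf}$ is the root of an $s$-tree of depth $n$ that has a leaf for every $j<2^n$, with $j$ stored in binary in concept names. A leaf for $j$ also stores $j\pm1$ modulo $2^n$, and has probes $X_{-1},X_0,X_1$ subject to these conditions:

1. $X_k$ reads the bits of $j+k$ in $b_1,\dots,b_n$.
2. $X_k$ reads some symbol $\gamma_k$ in $z$, and $X_0$ reads $\delta_i(\gamma_{-1},\gamma_0,\gamma_1)$ in $z^i$ for $i=0,1$.
3. If $\mathsf{Init}$ holds, then $\gamma_0$ is symbol $j$ of the initial configuration.
4. If $\gamma_0$ carries the state $q$, then $Q_q$ holds.

Finally, $\mathsf{Conf}\sqcap Q_q$ implies $\exists r_0.\mathsf{Conf}\sqcap\exists r_1.\mathsf{Conf}$ if $q$ is universal, the corresponding disjunction if $q$ is existential, and $\bot$ if $q$ is rejecting. The ontology can be computed in polynomial time.

*Correctness.* Suppose there is a model. Give each $p\in\Omega$ the address whose $i$-th bit says whether $p$ lies in the value of $b_i$ at $a$. By condition 1 in the tree below $a$, all $2^n$ addresses occur. Since $|\Omega|=2^n$, each address $j$ belongs to exactly one point $p_j$. Therefore, at all elements reachable from $a$, every probe that reads the address $j$ contains this same point $p_j$.

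By condition 2, at a reachable instance of $\mathsf{Conf}$, each $p_j$ lies in exactly one component of $z$. So $z$ spells a word, and so do $z^0$ and $z^1$. If $z$ spells a non-halting configuration, then $z^0$ and $z^1$ spell its successors. At $a$, it spells the initial configuration. Condition 4 and the final axioms now produce a computation tree without rejecting states. As all computations halt, the machine accepts.

Conversely, take an accepting computation tree and any numbering $p_0,\dots,p_{2^n-1}$ of $\Omega$. Encode a set $A\subseteq\Omega$ by the union of the axis-parallel squares of side $\frac12$ centred at its points, together with one fixed square far from $R_n$. At each $p\in\Omega$, one of the four axis-parallel squares of side $\frac18$ with vertex $p$ is a probe, with the opposite square as $Y$. This probe reads $1$ in the code of $A$ if $p\in A$, and $0$ otherwise.

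Attach an $s$-tree to each node of the computation tree. Let $b_i$ encode the points whose number has $i$-th bit $1$. Let the components of $z,z^0,z^1$ encode the positions of each symbol in the configuration and in its images under $\delta_0$ and $\delta_1$. With the square probes at the leaves, the intended concept names, and arbitrary values for the remaining features, this is a model. ∎

The increase in complexity does not come from finite constraint solving, as the next result shows. Its proof is in the appendix.

**Proposition 14.** *The CSP of $\mathfrak R$ with polygons and $S$ as constants is in ExpTime.*

## 6. Conclusion

The theorem of [7] on feature assertions does not extend to all ExpTime-$\omega$-admissible domains, even if the CSP with constants is required to be in ExpTime. Over rational convex polygons, eight fixed constants lead to $\Sigma^1_1$-completeness. Over planar RCC8, the ExpTime bound holds for polygon constants despite the lack of homogeneity, and it rises to 2ExpTime once the stripes are added.

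We have not determined the least number of constants that makes $\mathcal{ALC}(\mathfrak P)$ undecidable. It also remains open to characterize the $\omega$-admissible domains for which feature assertions preserve the ExpTime bound.

## A. Omitted Proof for Section 3

*Proof of Lemma 2.* We first embed an arbitrary countable partial order $\{x_1,x_2,\dots\}$ into $\mathfrak P$. Encode each upward closed set $U$ by the real number $\sum_{x_i\in U}3^{-i}$. The codes form a compact set $Z$. Let $A_i$ consist of the codes of the sets that contain $x_i$. Then $A_i$ is non-empty, both $A_i$ and $Z\setminus A_i$ are compact, and $A_i\subseteq A_j$ iff $x_i\le x_j$. Put
$$I_i=\operatorname{conv}\{(t,t^2)\mid t\in A_i\},\qquad O_i=\{(u,v)\mid v>2tu-t^2\text{ for all }t\in Z\setminus A_i\}.$$
Both sets are convex and grow with $A_i$. The set $I_i$ is compact and $O_i$ is open. For $t\in Z$, we have $(t,t^2)\in O_i$ iff $t\in A_i$. Hence $I_i\subseteq O_j$ iff $x_i\le x_j$.

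Cover $I_i$ by the interiors of finitely many rational squares inside $O_i$, and let $H_i$ be the convex hull of these squares. Define
$$P_n=\operatorname{conv}\Big(H_n\cup\bigcup_{i<n,\ x_i\le x_n}P_i\Big)\ \cap\bigcap_{j<n,\ x_n\le x_j}P_j .$$
By induction, $I_n\subseteq P_n^\circ$, $P_n\subseteq O_n$, $P_n\in\mathfrak P$, and $x_i\le x_j$ implies $P_i\subseteq P_j$. Conversely, $P_i\subseteq P_j$ implies $I_i\subseteq O_j$, and so $x_i\le x_j$.

Thus a countable system is satisfiable in $\mathfrak P$ iff it is satisfiable in some partial order. Amalgamation follows from the amalgamation of finite partial orders, and compactness from first-order compactness. To decide the CSP in polynomial time, take the least preorder that contains the required inclusions and check that it contains no forbidden one.

Now consider a system with $k$ variables and constants in total, whose constants have $\ell$ vertices. We claim that it has a solution in $\mathfrak P$ iff it has a solution by convex hulls, with non-empty interior, of subsets of a set $F\subseteq\mathbb R^2$ that includes those vertices and has at most $\ell+3k+k^2$ points.

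Given a solution $h$ in $\mathfrak P$, let $F$ contain the vertices of the constants, three non-collinear points of each $h(x)$, and a point of each non-empty difference $h(x)\setminus h(y)$. Then $x\mapsto\operatorname{conv}(F\cap h(x))$ preserves the constants and all predicates.

Conversely, let such $F$ and $h$ be given, so that $h(x)=\operatorname{conv}(F\cap h(x))$. Move each non-rational point of $F$ to a nearby rational point that lies in all constants containing it. This is possible because rational points are dense in every intersection of rational convex polygons. Replace $h(x)$ by the convex hull of the new positions of the points of $F\cap h(x)$. This preserves the constants and all inclusions. For sufficiently small moves, it also preserves non-inclusions and non-empty interiors. The claim follows.

After guessing which points span which polygon, we can express the existence of $F$ by an existential sentence of polynomial size over the reals. Membership in a hull is witnessed by convex coefficients, and non-membership by a separating line. Such sentences are decidable in PSpace [8]. ∎

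## B. Omitted Proof for Section 5

*Proof of Proposition 14.* By Lemmas 7 and 8, a finite system over $V$ is satisfiable iff some proper closed sketch assigns the required predicates. Compute the slots in exponential time. Among the corners with a given germ, keep $\ell=8|\mathcal C\cup V|^2$ many, or all of them if there are fewer.

This does not change the answer. At most $\ell$ statements say that two literals overlap or touch, and each true one is witnessed by a single fork. Since corners with equal germs are interchangeable in a sketch, we may assume that the chosen witnesses are kept. Conversely, a sketch on the kept corners extends to all corners by copying the data of a kept corner with the same germ. This changes none of the statements.

There are polynomially many colours, so $E$ has polynomial size. The polygons alone have polynomially many corners. At every other corner, a vertical border crosses borders of a single direction, so its germ has at most four colours. Hence there are polynomially many germs, and only polynomially many slots remain. All closed sketches on them can be checked in exponential time. ∎
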